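# Learning context-free grammars with random rule probabilities is at least as hard as learning with errors

Claude

*Autonomous unpublished manuscript*

Running head: Hardness of grammars with random probabilities

### Abstract

Deterministic regular grammars with randomly drawn rule probabilities can be learned from stochastic samples in time polynomial in their size and in the length of their strings. We show that context-free grammars behave differently. We build one family of ambiguous linear grammars which is hard for independent uniform probabilities. It is also hard for every assignment bounded away from zero that is chosen independently of the target, even if the learner is told the assignment. Under the learning with errors assumption, no polynomial-time algorithm finds, with constant probability, a model whose string probabilities can be efficiently computed and whose variation distance to a random target is bounded away from one. For algorithms restricted to statistical queries, a lower bound exponential in a fixed power of the grammar size holds without any complexity assumption.

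### Résumé

Nous construisons une famille de grammaires linéaires ambiguës qui reste difficile à apprendre lorsque les probabilités des règles sont uniformes et indépendantes. Il en va de même pour tout choix de probabilités minorées par une constante et indépendant de la cible. Sous l'hypothèse LWE, aucun algorithme polynomial ne trouve, avec probabilité constante, un modèle efficacement évaluable dont la distance en variation à une cible aléatoire reste éloignée de un. Pour les algorithmes à requêtes statistiques, nous obtenons une borne inférieure inconditionnelle.

## 1 Introduction

Much of grammatical inference rests on the idea that the frequencies of the strings reveal the structure of the grammar. Regular languages cannot be identified from arbitrary text (Gold 1967), but even context-free grammars can be identified from stochastic samples when computing time is disregarded (Horning 1969; Angluin 1988). Carrasco and Oncina (1999) turned this idea into a fast algorithm for deterministic regular grammars. In their experiments with randomly generated automata they met two obstacles: states with almost the same probabilities, and states that are seldom reached.

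Other work has supported this diagnosis. Learning stochastic deterministic automata is at least as hard as learning noisy parities (Kearns et al. 1994), but the hard automata have many states with exactly the same probabilities. Polynomial time suffices as soon as the states are distinguishable (Ron, Singer & Tishby 1995; Clark & Thollard 2004; Balle, Castro & Gavaldà 2013), and random probabilities make them so. Hidden Markov models become learnable under rank conditions (Mossel & Roch 2006; Hsu, Kakade & Zhang 2012). Random perturbation of the parameters, in the sense of Spielman and Teng (2004), also removes the known obstacles for decision trees (Kalai, Samorodnitsky & Teng 2009) and for several mixture models (Bhaskara et al. 2014).

For context-free grammars, algorithms are known under structural restrictions (de la Higuera & Oncina 2003; Clark 2006; Hsu, Kakade & Liang 2012; Clark & Fijalkow 2020). There is also evidence that some random grammars can be learned from local statistics (Parley, Cagnetta & Wyart 2026). This leaves open an attractive possibility: that *every* context-free grammar is efficiently learnable unless its probabilities have been tuned to hide it. To our knowledge, the existing hardness results do not exclude this. They concern either specially chosen probabilities or likelihood maximization on arbitrary data (Abe & Warmuth 1992).

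In this paper we exclude it, under the learning with errors (LWE) assumption of Regev (2009). We construct linear grammars over two symbols, with at most two rules per variable, which remain hard when each variable draws its probability uniformly from $(0,1)$. The same family is hard for any fixed probabilities bounded away from zero, and the learner may know them. The learner cannot output an efficiently evaluable model that shares a constant amount of probability mass with the target. It cannot even complete a random prefix into a grammatical string. For statistical query algorithms, no complexity assumption is needed. In a variant with uniform probabilities unknown to the learner, neither of the two obstacles found by Carrasco and Oncina is present, and learning is still hard.

The closest result we know is that of Daniely, Srebro and Vardi (2023), who showed by a different method that depth-three neural networks remain hard after a small perturbation of their weights. Hiding a lattice structure behind matching moments is an idea used by Diakonikolas, Kane and Stewart (2017), and such distributions were connected with lattice problems by Bruna et al. (2021). In those works the designer chooses the probabilities. Here the moments must agree with exponential accuracy although the grammar is written without knowing them.

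Section 2 explains the idea, and section 3 contains the definitions. The grammars are built in section 4 and related to LWE in section 5. The lower bounds are proved in section 6. Section 7 treats the variant and the limits of the result.

## 2 Learning with random probabilities

Let us first recall why the deterministic regular case is easy. Suppose that each variable draws the probabilities of its rules uniformly from the simplex. Starting from two variables, follow the derivations for as long as both are forced and produce the same symbols. If they meet or both end, the variables are equivalent. Otherwise, either the forced symbols differ, or we arrive at two different variables of which one has several rules. In the last case, some next-symbol probability has a bounded density and is independent of the corresponding probability of the other variable. Hence, with high probability, any two inequivalent variables differ by an inverse polynomial on some prefix. This is the condition under which state merging takes polynomial time (Balle, Castro & Gavaldà 2013).

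Information stored in a variable therefore leaks through its probabilities. If an automaton accumulates a secret sum $\sum_i\sigma_ix_i$, each partial sum leaks, and the coefficients can be found one at a time.

A linear grammar can keep the sum outside its variables. The rules
$$X_i\to 1X_{i+1}0^{\sigma_i}\mid 0X_{i+1}$$
generate $x0^y$ with $y=\sum_i\sigma_ix_i$, and no choice depends on a partial sum. If we add to $y$ a small error and a random multiple of $q$, the strings resemble noisy linear equations modulo $q$. They are nevertheless easy to solve, because a least squares fit of $y$ against $x$ recovers every $\sigma_i$ (compare Bootle et al. 2018).

We therefore replace $\sigma_i$ with $\sigma_i+DU_i$, where $D$ is a large multiple of $q$ and $U_i$ is a hidden random choice. The residue does not change, but the fit now returns $\sigma_i+D\,\mathbb E U_i$. A change of $\sigma_i$ can be cancelled by a tiny change in the law of $U_i$, and this can be done for the first $n$ moments simultaneously. A long sum of independent choices hides the remaining moments. The main work is to show that these tiny changes are undetectable, and that the error of LWE can be converted into whatever error the given probabilities produce.

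## 3 Definitions

The alphabet is $\{0,1\}$, and $\lambda$ is the empty string. A *linear grammar* has rules $X\to uYv$ and $X\to u$, where $u,v$ are possibly empty strings. Its *size* is the total length of its rules. Our grammars have no recursion, and every variable has one or two rules.

An *assignment* $p$ gives each variable $X$ with two rules a probability $p_X\in(0,1)$ for its first rule. The probability $p(w|G)$ of a string is the sum, over its derivations, of the products of the rule probabilities. Grammars which differ only in the terminal strings of their rules have the same *skeleton*, and one assignment applies to all of them.

Fix constants $\alpha>0$ and $B\ge1$. A law for the assignment is *admissible* if the $p_X$ are independent and
$$\mathbb E\,[p_X(1-p_X)]^{-\alpha}\le B\quad\text{for every }X. \tag{1}$$
The uniform law is admissible with $\alpha=1/2$ and $B=\pi$, and every beta law is admissible with suitable constants. A single fixed assignment with values in $[c,1-c]$ is admissible with $\alpha=1$ and $B=c^{-2}$. Implicit constants depend only on $\alpha$ and $B$, and the parameter $n$ is always taken to be large enough.

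A *hypothesis* is a nonnegative function $H$ on strings with total mass at most one. Its *overlap* with the target is
$$\sum_w\min\{H(w),p(w|G)\}. \tag{2}$$
When $H$ is a distribution, this is one minus the variation distance. An algorithm *outputs an evaluator* if it outputs a circuit computing $H(w)$ for strings of the relevant lengths. Stochastic automata, stochastic grammars in Chomsky normal form and next-symbol predictors all provide evaluators.

A *statistical algorithm* (Kearns 1998) does not see individual strings. It submits functions $\varphi$ from strings to $[-1,1]$, and receives their expectations up to an additive *tolerance*.

Let $q$ be a prime, $s\in\mathbb Z_q^n$, and $\chi$ a law on $\{-n,\dots,n\}$. We write $A_{s,\chi}$ for the law of the pair
$$(a,b),\qquad b=\langle a,s\rangle+e \bmod q, \tag{3}$$
where $a$ is uniform in $\mathbb Z_q^n$ and $e$ is independent of $a$ with law $\chi$. Residues are represented in $\{0,\dots,q-1\}$.

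**LWE assumption.** *For every polynomially bounded sequence of primes $q\ge n^2$, there are laws $\chi$ on $\{-n,\dots,n\}$ with the following property. For uniform $s$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing independent pairs with law $A_{s,\chi}$ from independent uniform pairs.*

The usual $\chi$ is a rounded Gaussian of width of order $\sqrt n$, whose truncation at $n$ has an exponentially small effect. For this choice, Regev (2009) converts a distinguisher into a quantum algorithm that approximates worst-case lattice problems within a polynomial factor.

Finally, we identify a finitely supported signed measure $\mu$ on the integers with the Laurent polynomial $\mu(z)=\sum_y\mu_yz^y$. Sums of independent variables then correspond to products. We write $\|\cdot\|$ for the $\ell_1$ norm and for the operator norm it induces, so that $\|\mu\mu'\|\le\|\mu\|\|\mu'\|$. The notation $\mu\sim\mu'$ means that the moments of orders $0,\dots,n-1$ coincide. Equivalently, $(1-z)^n$ divides $\mu-\mu'$. This relation is preserved by sums and products.

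## 4 The grammars

Put $\varrho(h,j)=(njBh^{1+\log_2B})^{-1/\alpha}$. Choose $K\in[4n^2,8n^2]$ so that $K+1$ is a power of two, and define, in this order,
$$
\begin{aligned}
&\kappa=\varrho(K+1,2),\qquad d=\lceil12n/\kappa^2\rceil,\qquad W_1=dK+2n+1,\\
&M=dK+nW_1^3,\qquad q\text{ a prime in }[nM,2nM],\qquad k=nq^3,\\
&\theta=n^{-3/\alpha},\qquad N=\lceil24n/\theta^4\rceil,\qquad \omega=\varrho(2KN,k),\\
&D=q\,\lceil4/\kappa^2+2nKk/\omega\rceil,\qquad W_2=(k+1)(q+DK)+n+1 .
\end{aligned}\tag{4}
$$
All these numbers and their inverses are polynomially bounded in $n$.

We use three devices. Each has an entry variable and a *successor* $Z$, which is a variable or $\lambda$. From its entry, a device derives expressions of the form $Z0^y$.

1. A **selector** of step $r$ is a perfect binary tree with leaves $0,\dots,K$, whose inner nodes are variables. An edge from $X$ to an inner node $Y$ is the rule $X\to Y$. An edge from $X$ to the leaf $u$ is the rule $X\to Z0^{ru}$.

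2. A **pad** of step $r$ and width $W$ is a row of $nW^3$ variables with rules
$$Z_j\to Z_{j+1}0^r\mid Z_{j+1},$$
where $Z_{nW^3+1}$ stands for $Z$. We divide the row into $n$ *groups* of $W^3$ variables.

3. A **mask** with offset $\sigma\in\{0,\dots,q-1\}$ begins with a balanced binary tree of rules $X\to Y$ having $2KN$ leaves. The leaves are divided into two *halves*. Each half is divided into *bundles* of $N$ leaves, numbered $u=1,\dots,K$. Every leaf of a bundle $u$ is the first variable $C_1$ of its own *chain*
$$C_l\to Z0^{\sigma+Du\xi_l}\mid C_{l+1}\quad(1\le l\le n^2),\qquad C_{n^2+1}\to Z0^{\sigma}. \tag{5}$$
Each chain has its own bits $\xi_l\in\{0,1\}$, which are part of the grammar. The first rule of $C_l$, for $l\le n^2$, is called an *exit*. Its *weight* is the probability that a derivation starting at the entry of the mask uses it.

Let $s\in\mathbb Z_q^n$. Divide $\{1,\dots,k\}$ into $n$ *blocks* of size $q^3$, and put $\sigma_i=s_j$ when $i$ belongs to block $j$. The grammar $G_{s,\xi}$ has start variable $X_1$ and rules
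$$X_i\to1Y_i\mid0X_{i+1}\qquad(1\le i\le k), \tag{6}$$
where $Y_i$ is the entry of a mask with offset $\sigma_i$ and successor $X_{i+1}$. The vector $\xi$ collects the bits of all the masks. From $X_{k+1}$, the derivation passes through four devices:

- a selector of step $D$;
- a selector of step $d$;
- a pad of step $1$ and width $W_1$;
- a pad of step $q$ and width $W_2$, with successor $\lambda$.

All the $G_{s,\xi}$ have polynomial size and the same skeleton. A *random target* is obtained by choosing $s$ and $\xi$ uniformly, independently of each other and of $p$.

The strings generated have the form $x0^y$, with $x\in\{0,1\}^k$ and
$$y=\sum_{i=1}^kx_i(\sigma_i+DU_i)+DU+dV+J_1+qJ_2. \tag{7}$$
Here $U_i,U,V\in\{0,\dots,K\}$ come from the masks and the selectors, and $J_1,J_2$ come from the pads. For a given grammar and assignment, these variables and the $x_i$ are independent. Let $a(x)\in\mathbb Z_q^n$ be the vector of the block sums of $x$. Since $q$ divides $D$, every generated string satisfies
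$$y-\langle a(x),s\rangle\in\{0,\dots,M\}\pmod q. \tag{8}$$

A chain is *good* if all its probabilities $p_{C_l}$ lie in $[\theta,1-\theta]$ and $C_{n^2}$ is reached from $C_1$ with probability at most $2^{-n}$. An assignment is *typical* if:

- **(a)** every leaf of a selector has probability at least $\kappa$, and every leaf of the tree of a mask has probability at least $\omega$, both measured from the entry;
- **(b)** every bundle contains at least $N/2$ good chains;
- **(c)** the sum of $p_X(1-p_X)$ is at least $16W^2$ over each group of a pad of width $W$, and at least $nq^2$ over the variables $X_i$ of each block.

These conditions do not involve $s$ or $\xi$. The following lemma is proved in the Appendix.

**Lemma 1** *Under an admissible law, $p$ is typical with probability $1-O(1/n)$. In particular, every fixed assignment satisfying (1) is typical.*

## 5 Simulation of the grammars

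Throughout this section $p$ is a typical assignment. We will generate strings of the target from pairs (3), without knowing $s$. The first lemma imitates a small translation by a small change of weights. Its proof starts with the classical estimate of Ehlich and Zeller (1964).

**Lemma 2** *For $t\in[-1,1]$ there is a linear map $T_t$ on $\mathbb R^{\{0,\dots,K\}}$ which preserves total mass, satisfies $\|T_t-I\|\le|t|$, and has the following property. For all integers $r\ge1$ and $|c|\le r$, and every vector $m$,*
$$z^c\,m(z^r)\sim(T_{c/r}m)(z^r). \tag{9}$$

**Proof.** Let $f$ be a polynomial of degree less than $n$ with $|f|\le1$ on $\{0,\dots,K\}$, and let $F$ be the maximum of $|f|$ on $[-1,K+1]$. Markov's inequality for polynomials gives $|f'|\le2n^2F/(K+2)\le F/2$ on this interval. Every point of the interval is within distance one of $\{0,\dots,K\}$, so $F\le1+F/2$. Hence $F\le2$ and $|f'|\le1$.

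For each $u\in\{0,\dots,K\}$, the functional $f\mapsto f(u+t)-f(u)$ thus has norm at most $|t|$ with respect to the maximum over $\{0,\dots,K\}$. By the Hahn–Banach theorem, it is represented by a vector of $\ell_1$ norm at most $|t|$. Take this vector as column $u$ of $T_t-I$. Then
$$\sum_u(T_tm)_uf(u)=\sum_um_uf(u+t)$$
for every $f$ of degree less than $n$. This gives (9), and $f=1$ gives the preservation of mass. ■

Next, a pad erases the difference between two measures with the same low moments.

**Lemma 3** *Let $\pi$ be the law of the number of zeros produced by one of the pads, of step $r$ and width $W$. Suppose that $\mu\sim\mu'$, and that both measures are supported in the same interval of $W$ integers and in the same residue class modulo $r$. Then*
$$\|(\mu-\mu')\pi\|\le2^{-n}\|\mu-\mu'\|.$$

**Proof.** Write $\mu-\mu'=z^cf(z^r)$, where $f$ is a polynomial of degree less than $W$. It vanishes to order $n$ at $1$. Division by $1-z$ replaces the coefficients with their partial sums, and so multiplies the norm by at most $W$. Therefore $f=(1-z)^ng$ with $\|g\|\le W^n\|f\|$.

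We have $\pi=\prod_{j=1}^n\beta_j(z^r)$, where $\beta_j$ is the law of the number of first rules used in group $j$. By (c) and inequality (19) of the Appendix, $\|(1-z)\beta_j\|\le1/(2W)$. Assigning one factor $1-z$ to each group gives the bound. ■

The next lemma makes the construction independent of $p$. For a bundle, let $S(\xi)$ be the total weight of its exits whose bit is $1$. Although $S$ is a discrete random variable, its law is almost invariant under small translations, up to exponentially small errors.

**Lemma 4** *For every bundle and every real $h$ with $|h|\le\omega$, there is a permutation $\xi\mapsto\xi'$ of the bit vectors of the bundle such that*
$$|S(\xi')-S(\xi)-h|\le2^{-n}$$
*for all but a fraction $|h|/\omega+2^{-n}$ of them.*

**Proof.** We first show that, whenever $2^{-n}<t\le\omega$, every good chain has an exit of weight in $[\theta^2t,t]$. Let $r_l$ be the probability of reaching $C_l$ from the entry of the mask. Then $r_1\ge t$ and $r_{n^2}<t$. The first $l$ with $r_l\le t$ has $r_l\ge\theta t$, and its exit has weight between $\theta r_l$ and $r_l$.

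Visit the good chains in a fixed order, keeping track of the part $h_j$ of the translation that remains to be made. Initially $h_0=h$. Say that the process is *running* while $2^{-n}<|h_j|\le\omega$. If it is running, take the first exit of the next chain with weight $w\in[\theta^2|h_j|,|h_j|]$ and flip its bit. Put $h_{j+1}=h_j-w$ if the bit was $0$, and $h_{j+1}=h_j+w$ otherwise. If the process is not running, change nothing. The position flipped in a chain depends only on the preceding chains, so the resulting map is a permutation.

Let $\xi$ be uniform. The two signs are equally likely and $w\le|h_j|$, so $|h_j|$ is a martingale. Its final value exceeds $\omega$ with probability at most $|h|/\omega$.

Moreover, $(\sqrt{1+t}+\sqrt{1-t})/2\le1-t^2/8$ for $t\in[0,1]$. Hence the expectation of $\sqrt{|h_j|}$, restricted to the event that the process is running, is multiplied by at most $1-\theta^4/8$ at each step. After $N/2$ or more chains, the process is still running with probability at most
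$$2^{n/2}(1-\theta^4/8)^{N/2}\le2^{-n}.$$
In every other case the final $|h_j|$ is at most $2^{-n}$. ■

A mask with offset $\sigma$ produces $\sigma+Du$ zeros with some probability $m_u$. The vector $m$ depends on $p$ and on the bits of the mask, but not on $\sigma$. We now show that a change of bits can cancel the offset in all the low moments.

**Lemma 5** *For every mask and offset $\sigma$, there is a permutation $\xi\mapsto\xi'$ of the bit vectors of the mask with the following property. Let $m,m'$ be the vectors given by $\xi,\xi'$. For all but a fraction $2K(q/(D\omega)+2^{-n})$ of the $\xi$, there is a signed vector $m''$ such that*
$$z^\sigma m''(z^D)\sim m(z^D),\qquad\|m''-m'\|\le6K2^{-n}. \tag{10}$$

**Proof.** Write $m=m^{(1)}+m^{(2)}$ according to the two halves. For $u\ge1$, coordinate $u$ of a half is the sum $S$ of its bundle $u$. The total mass of a half does not depend on the bits. Thus, given a vector $h$ of total mass zero with $\|h\|\le q/D$, we can apply Lemma 4 to the $K$ bundles of a half. This adds $h$ to that half, up to an error of norm at most $2K2^{-n}$. The fraction of failures is at most $K(q/(D\omega)+2^{-n})$.

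Keep the bits of the first half fixed, and change those of the second so as to obtain
$$\tilde m^{(2)}=m^{(2)}+(I-T_{\sigma/D})m^{(1)}+r_2 .$$
Then keep the new bits of the second half fixed, and change those of the first so as to obtain
$$\tilde m^{(1)}=m^{(1)}+(T_{-\sigma/D}-I)\tilde m^{(2)}+r_1 .$$
In each step the required translation depends only on the half that is left unchanged. Both steps are therefore permutations, and their failure fractions add. Outside the failures, $\|r_1\|,\|r_2\|\le2K2^{-n}$.

Now $m'=\tilde m^{(1)}+\tilde m^{(2)}$. Evaluating all vectors at $z^D$ and using (9) twice,
$$z^\sigma(m'-r_1)=z^\sigma m^{(1)}+z^\sigma T_{-\sigma/D}\tilde m^{(2)}\sim T_{\sigma/D}m^{(1)}+\tilde m^{(2)}=m+r_2 .$$
The vector $m''=m'-r_1-T_{-\sigma/D}r_2$ satisfies (10). ■

It remains to remove the error $e$ of (3). Let $\nu,\nu'$ be the laws of the outputs $U,V$ of the selectors. On vectors indexed by pairs $(u,v)$, define
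$$\Lambda=\sum_e\chi(e)\,T_{-e/D}\otimes T_{e/d}.$$
Since $|e|\le n\le d\le D$, we have $\|\Lambda-I\|\le3n/d\le1/2$, and $\Lambda$ is invertible. Put
$$\psi=\Lambda^{-1}(\nu\otimes\nu'),\qquad\psi_c=(T_{-c/D}\otimes I)\psi\quad(|c|\le q). \tag{11}$$
Then $\|\psi\|\le2$ and
$$\|\psi_c-\nu\otimes\nu'\|\le6n/d+2q/D\le\kappa^2 .$$
By (a), every entry of $\nu\otimes\nu'$ is at least $\kappa^2$. All the maps involved preserve total mass, so each $\psi_c$ is a probability distribution. The algorithm of Fig. 1 is therefore well defined. It makes no use of $s$.

```
algorithm simulate
parameters: p (assignment), χ (error law), ξ (bits of the masks)
input: (a, b)
output: a string
begin algorithm
  draw x as in rules (6), conditioned on a(x) = a
  draw each U_i from the vector m_i that p and ξ give to mask i
  draw (U, V) from ψ_b
  draw J_1, J_2 as in the two pads
  y = b + D Σ x_i U_i + D U + d V + J_1 + q J_2
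  return x 0^y
end algorithm
```

Figure 1: Algorithm `simulate`.

**Theorem 6** *Let $p$ be typical and let $\chi$ be any law on $\{-n,\dots,n\}$. For every $s$ there is a permutation $\xi\mapsto\xi'$ with the following property. For all but a fraction $2/n$ of the $\xi$, the output of* `simulate` *on a pair drawn from $A_{s,\chi}$ has a law within $\ell_1$ distance $2^{-n/2}$ of $p(\cdot|G_{s,\xi'})$.*

**Proof.** Apply Lemma 5 to each mask $i$, with offset $\sigma_i$. By (4), the fraction of vectors $\xi$ for which some mask fails is at most $1/n+2Kk2^{-n}\le2/n$. Fix any other $\xi$, and let $m_i,m_i',m_i''$ be the vectors of that lemma. We write $\approx$ for equality up to a term whose norm is at most $2^{-n}$ times a fixed polynomial in $n$.

By (c) and inequality (20) of the Appendix, the law of $a(x)$ under the grammar is within $nqe^{-8n}$ of the uniform law. The simulated and true laws of $x$ are at this same distance. It suffices to compare the laws of $y$ for a fixed $x$.

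Let $\pi_1,\pi_2$ be the laws of $J_1$ and $qJ_2$. All products below run over the $i$ with $x_i=1$. For a vector $\phi$ indexed by pairs, write $[\phi]=\sum_{u,v}\phi(u,v)z^{Du+dv}$. By (7), the true law of $y$ is
$$[\nu\otimes\nu']\;\pi_1\pi_2\prod z^{\sigma_i}m_i'(z^D). \tag{12}$$
Given the error $e$, the simulated law is
$$z^b[\psi_b]\;\pi_1\pi_2\prod m_i(z^D),\qquad b\equiv e+\sum_ix_i\sigma_i\pmod q. \tag{13}$$

Fix $v$, and regard $\psi_c(\cdot,v)$ as a polynomial evaluated at $z^D$. By (9), $z^c\psi_c(\cdot,v)\sim\psi(\cdot,v)$ for every $|c|\le q$. Together with (10), this gives
$$z^b\psi_b(\cdot,v)\prod m_i(z^D)\ \sim\ z^e\psi_e(\cdot,v)\prod z^{\sigma_i}m_i''(z^D).$$
Both sides have norm $O(1)$. Both are supported in the class of $b$ modulo $q$ and in the interval $[-n,(k+1)(q+DK)]$, which contains $W_2$ integers. Apply Lemma 3 with $\pi_2$, multiply by $z^{dv}\pi_1$ and sum over $v$. Replacing each $m_i''$ with $m_i'$ adds an error $O(kK2^{-n})$. Hence (13) is
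$$\approx\ z^e[\psi_e]\;\pi_1\pi_2\prod z^{\sigma_i}m_i'(z^D). \tag{14}$$

Now fix $u$, and regard $\psi_e(u,\cdot)$ as a polynomial evaluated at $z^d$. By (9),
$$z^e\psi_e(u,\cdot)\sim T_{e/d}\,\psi_e(u,\cdot).$$
Both sides have norm $O(1)$ and are supported in $[-n,dK+n]$, which contains $W_1$ integers. Apply Lemma 3 with $\pi_1$, multiply by $z^{Du}$ and sum over $u$. This yields
$$z^e[\psi_e]\,\pi_1\ \approx\ [(T_{-e/D}\otimes T_{e/d})\psi]\,\pi_1. \tag{15}$$

The error $e$ is independent of $x$. Substitute (15) in (14) and average over $e$. As $\Lambda\psi=\nu\otimes\nu'$, the result is (12). The accumulated error is less than $2^{-n/2}$ for large $n$. ■

## 6 Lower bounds on the time needed for learning

We begin with a very modest task. The learner receives independent strings from the target, together with the prefix $x\in\{0,1\}^k$ of one further independent string. It *completes* $x$ if it outputs $y$ such that the target generates $x0^y$.

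**Theorem 7** *Assume LWE. Let $p$ be typical and let the target $G_{s,\xi}$ be random. Every family of polynomial-size circuits, which may depend arbitrarily on $p$, completes the prefix with probability $o(1)$. For a given size bound, the convergence is uniform in $p$.*

**Proof.** For each $n$, take a typical $p$ and a circuit of the given size, and let $\eta$ be its probability of success. Let $\chi$ be the law provided by the assumption for our modulus $q$.

We build a distinguisher. It chooses $\xi$ uniformly and applies `simulate` to its input pairs. It gives the circuit all the resulting strings except the last one, of which it gives only the prefix $x$. Let $(a,b)$ be the last pair and $y$ the answer of the circuit. The distinguisher accepts if
$$y-b\in\{-n,\dots,M+n\}\pmod q. \tag{16}$$

Suppose that the pairs are uniform. The prefix $x$ is drawn using only $a$, so $b$ is independent of everything the circuit sees. The probability of acceptance is at most $(M+2n+1)/q\le2/n$.

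Suppose instead that the pairs have law $A_{s,\chi}$ with $s$ uniform. For each $s$, the vector $\xi'$ of Theorem 6 is uniform. Thus $s$ and the data seen by the circuit have, up to distance $O(1/n)$, the same joint law as for a random target. By (8), $y-\langle a,s\rangle$ lies in $\{0,\dots,M\}$ modulo $q$ with probability at least $\eta-O(1/n)$. This implies (16), because $|e|\le n$.

By averaging, we can fix $\xi$ and keep an advantage of at least $\eta-O(1/n)$. Every draw in `simulate` is then made from a fixed table of polynomial size. For $x$, we draw the bits of each block in turn, conditioned on the residue that the remaining bits must add up to. Rounding the tables to $2n$ bits has an exponentially small effect. The distinguisher is therefore a polynomial-size circuit, and $\eta=o(1)$. Since the sequence of assignments and circuits was arbitrary, the convergence is uniform. ■

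**Corollary 8** *Assume LWE, and fix $\gamma>0$. Let $p$ follow an admissible law and let the target be random. Every polynomial-time algorithm that outputs an evaluator reaches overlap at least $\gamma$ with probability $o(1)$, even if it is given $p$.*

**Proof.** Let $y_{\max}$ be a polynomial bound on (7), valid for the whole family. Given $H$ and $x$, choose $y\in\{0,\dots,y_{\max}\}$ with probability proportional to $H(x0^y)$. Let $h(x)$ be the sum of these values, and let $g(x)$ be the part of the sum due to strings that the target generates. Write $P(x)$ for the probability of the prefix $x$, and omit the terms with $h(x)=0$. The overlap is at most
$$\sum_x\sqrt{P(x)g(x)}\le\Big(\sum_xP(x)\frac{g(x)}{h(x)}\Big)^{1/2}\Big(\sum_xh(x)\Big)^{1/2}. \tag{17}$$
The last factor is at most one. Hence a hypothesis with overlap $\gamma$ completes the prefix with probability at least $\gamma^2$. The claim follows from Lemma 1 and Theorem 7. ■

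In particular, for each such algorithm, all but a vanishing fraction of the grammars in the family defeat it for all but a vanishing fraction of the uniformly random assignments.

State merging, the method of moments and inside–outside re-estimation use the sample through averages. When these averages are trusted only up to a tolerance, the following bound applies. It uses the orthogonality argument of Blum et al. (1994) and needs no complexity assumption.

**Theorem 9** *Let $p$ be typical and let the target be random. Consider a statistical algorithm that knows $p$, has unlimited computing power, and makes at most $2^{n/4}$ queries with tolerance $2^{-n/4}$. There are valid answers under which the completion rule it outputs succeeds with probability $O(1/n)$. If it outputs a hypothesis, of any form, the overlap is at least $\gamma$ with probability $O(1/(n\gamma^2))$.*

**Proof.** Use Theorem 6 with $\chi$ concentrated at zero, and write the target as $G_{s,\xi'}$ with $s,\xi$ independent and uniform. Let $Q_\xi$ be the output law of `simulate` on a uniform pair. Answer each query with its expectation under $Q_\xi$ when this is a valid answer, and with its exact value otherwise.

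On uniform pairs, consider the functions
$$f_s(a,b)=q\,\mathbf 1[b=\langle a,s\rangle]-1 .$$
Each has mean square $q-1$. They are pairwise orthogonal, because $\langle a,s-s'\rangle$ is uniform when $s\ne s'$. For a function $\phi$ on pairs with $|\phi|\le1$, the expectations under $A_{s,\chi}$ and under the uniform law differ by $\mathbb E(\phi f_s)$. By Bessel's inequality, this exceeds $2^{-n/3}$ in absolute value for at most $q2^{2n/3}$ values of $s$.

Fix $\xi$ and the random choices of the algorithm, and run it with the answers of $Q_\xi$. This gives a list of queries and a completion rule which do not depend on $s$. Each query $\varphi$ defines a function on pairs, namely the expectation of $\varphi$ on the output of `simulate`. Add one more function: the probability that the rule, on a prefix drawn given $a$, answers $y$ with $y-b\in\{0,\dots,M\}$ modulo $q$. Its mean on uniform pairs is $(M+1)/q$.

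For all but a fraction $q^{1-n}2^n$ of the $s$, none of these functions has a difference larger than $2^{-n/3}$. Take such an $s$ for which the approximation of Theorem 6 also holds. All the answers are valid, since $2^{-n/3}+2^{-n/2}\le2^{-n/4}$. By (8), the rule succeeds with probability at most $(M+1)/q+2^{-n/4}$. The excluded pairs $(s,\xi)$ have probability $O(1/n)$, which proves the first claim. The second follows from (17). ■

Since the size $|G|$ of the grammar is polynomial in $n$, the bound $2^{n/4}$ is at least $2^{|G|^c}$ for some constant $c>0$.

## 7 Results and discussion

The chains (5) contain variables that are very seldom reached. One may suspect that the difficulty is, after all, of the kind described by Carrasco and Oncina. The chains, however, serve only to handle probabilities which are arbitrary or known to the learner. Unknown uniform probabilities can take their place.

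**Theorem 10** *There are a constant $c$ and linear grammars $G_s$, for $s\in\mathbb Z_q^n$, of polynomial size and with exactly two rules per variable, for which the following holds when the $p_X$ are independent and uniform.*

1. *With probability $1-O(1/n)$, every rule is used with probability at least $n^{-c}$, and any two variables generate distributions at variation distance at least $n^{-c}$.*
2. *For uniform $s$ and learners that are not given $p$, the bounds of Theorem 9 hold on average over $p$. Under LWE, so do those of Theorem 7 and Corollary 8.*

**Proof.** In each mask, replace bundle $u$ of each half with a single leaf variable
$$C\to Z0^{\sigma+Du}\mid Z0^\sigma .$$
The balanced tree of the mask now has $2K$ leaves. Keep the numbers (4). Conditions (a) and (c) hold with probability $1-O(1/n)$, as before.

Let $\xi$ now denote the vector of the probabilities $p_C$ of these leaves, and condition on all the other probabilities. For a leaf reached with probability $w\ge\omega$, we have $S=wp_C$. The map $p_C\mapsto p_C+h/w\bmod1$ is a measure-preserving bijection. It adds exactly $h$ to $S$, except on a set of measure at most $|h|/\omega$. This replaces Lemma 4, which was the only use of the chains and of (b). The remaining proofs apply with measure-preserving bijections in place of permutations, and give claim 2.

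For claim 1, let $v$ be the number of variables, and put $\tau=1/(nv^2)$ and $\omega'=\min(\omega,\kappa)$. With probability $1-O(1/n)$, condition (a) holds and every rule has probability at least $\tau$. Then every rule is used with probability at least $\tau^2\omega'$.

Call a variable *simple* if its two rules differ only in their number of trailing zeros. The leaves of the masks, the lowest variables of the selectors and the variables of the pads are simple. Take $X\ne Y$, named so that $X$ cannot be reached from $Y$. Choose a simple variable $C$ in the device of $X$, or in mask $i$ if $X=X_i$ with $i\le k$, which can be reached from $X$ but not from $Y$. We allow $C=X$. This choice is possible except for the pairs $(X_i,Y_i)$, for which we take any leaf of mask $i$. In every case, the probabilities of reaching $C$ from $X$ and from $Y$ differ by at least $\tau\omega'$.

The difference between the expected lengths generated by $X$ and $Y$ is an affine function of $p_C$. Its slope does not depend on $p_C$ and has absolute value at least $\tau\omega'$. The absolute value of the function is below $\tau$ times that of its slope with probability at most $2\tau$. A union bound shows that all pairs of expected lengths differ by at least $\tau^2\omega'$, except with probability $O(1/n)$. Lengths are polynomially bounded, so the variation distances are at least an inverse polynomial. ■

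The languages themselves are simple. If every bundle contains a bit equal to one, or in the variant above, the values of $y$ allowed after $x$ depend only on $\sum_i x_i$ and $\sum_i x_i\sigma_i$. The language is then finite and has a deterministic automaton of polynomial size. With random probabilities on that automaton, section 2 applies and learning is efficient. Thus, under LWE, the same languages are easy to learn when sampled from one grammar with random probabilities, and hard when sampled from another.

Some independence between the probabilities and the target is necessary. A teacher who knew $s$ could spell it out by setting each $p_{X_i}$ to $1/3$ or $2/3$. The learner would read $s$ from the frequencies of the symbols, and complete every prefix with $y=\sum_ix_i\sigma_i$.

The result has several limits. Only the probabilities of existing rules are random, so that the language is preserved; perturbations that add new rules are not covered. The grammars are highly ambiguous, because the choices made in the masks and pads are seen only through their sum. The proof says nothing about unambiguous grammars or about nondeterministic regular grammars. Corollary 8 does not cover hypotheses that can only be sampled. Finally, the polynomials in (4) have large degree, so the theorems do not predict the behavior of small grammars.

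## 8 Conclusions

Random rule probabilities make deterministic regular grammars efficiently learnable. Under the LWE assumption they do not do so for ambiguous linear grammars, when the learner must output an evaluator or complete prefixes. For statistical algorithms the failure is unconditional. It persists for every assignment bounded away from zero and chosen independently of the target. With unknown uniform probabilities, it also persists when all variables are frequent and well separated. An efficient method for stochastic context-free grammars will therefore need some hypothesis on the rules themselves, and bounded ambiguity is a natural candidate.

## Appendix

**Sums of Bernoulli variables.** Let $J$ be a sum of independent Bernoulli variables with parameters $p_j$. Let $\beta$ be its law and $\mathcal V=\sum_jp_j(1-p_j)$ its variance. From $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$ we get
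$$|\mathbb E\,e^{itJ}|\le\exp\big(-2\mathcal V\sin^2(t/2)\big). \tag{18}$$
On $[-\pi,\pi]$ we have $|\sin(t/2)|\ge|t|/\pi$, so Fourier inversion gives $\max_y\beta_y\le\sqrt{\pi/(8\mathcal V)}\le\mathcal V^{-1/2}$. The law $\beta$ is log-concave and hence unimodal. Therefore
$$\|(1-z)\beta\|=2\max_y\beta_y\le2\mathcal V^{-1/2}. \tag{19}$$
At $t=2\pi j/q$ with $0<j<q$ we have $\sin(t/2)\ge2/q$. Fourier inversion on $\mathbb Z_q$ then shows that
$$\|\text{law of }(J\bmod q)-\text{uniform law}\|\le q\,e^{-8\mathcal V/q^2}. \tag{20}$$

**Proof of Lemma 1.** A leaf of a balanced tree with $h$ leaves has depth at most $1+\log_2h$. By independence and (1), its probability $w$ satisfies $\mathbb Ew^{-\alpha}\le Bh^{\log_2B}$. By Markov's inequality and a union bound, all the leaves of $j$ such trees have probability at least $\varrho(h,j)$, except with probability $1/n$. Thus (a) fails with probability at most $2/n$.

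By (1), $p_X(1-p_X)<t$ has probability at most $Bt^\alpha$. Put $t_0=(2B)^{-1/\alpha}$. By Hoeffding's (1963) inequality, among any $g$ variables at least $g/4$ satisfy $p_X(1-p_X)\ge t_0$, except with probability $e^{-g/8}$. Taking $g=W^3$ and $g=q^3$ gives (c), with exponentially small probability of failure.

A chain has some probability outside $[\theta,1-\theta]$ with probability at most $n^2B\theta^\alpha=B/n$. Except with exponentially small probability, it reaches $C_{n^2}$ with probability at most $(1-t_0)^{(n^2-1)/4}\le2^{-n}$. Hence the chains are good independently, each with probability at least $3/4$. A bundle violates (b) with probability at most $e^{-N/8}$, and there are polynomially many bundles. ■
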